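# Minimax Rates for Sufficient Representation Learning via Mutual Information: The Cost of Matching a Reference Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformized sufficient representation keeps all the information that a predictor carries about a response and is uniformly distributed on a cube. Zheng, Lin and Huang (2022) measured the error of a learned representation by its loss of mutual information plus its Kullback–Leibler divergence from the uniform law. They obtained a rate that is always slower than $n^{-1/2}$, assuming that every candidate network has a smooth and positive output density. We remove that assumption and determine the minimax rate in their Hölder model whenever $d_Y+d_0\le d_X$ or the smoothness satisfies $\beta\le1$. This covers every problem with a scalar response. The bounds match up to constants when $\beta d_0\le 2d_X$, and up to $\log^2n$ otherwise. For small $d_0$, the exponent is at least twice the earlier one. For larger $d_0$, matching the reference distribution is polynomially harder than estimating the conditional density, and the earlier exponent eventually becomes optimal.

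**Keywords:** distribution matching; minimax lower bounds; mutual information; sufficient dimension reduction; U-statistics

## 1. Introduction

A representation $R(X)$ of a predictor $X$ is sufficient for a response $Y$ if $X$ and $Y$ are independent given $R(X)$. Sufficiency survives injective transformations, so one may also ask that $R(X)$ follow a prescribed distribution. This paper studies how accurately both requirements can be met from $n$ observations.

The problem goes back to sufficient dimension reduction (Li, 1991) and its nonlinear version (Lee, Li and Chiaromonte, 2013). Huang et al. (2024) combined distance covariance with a Gaussian reference law and proved consistency. The closest work is that of Zheng, Lin and Huang (2022), abbreviated ZLH below. They introduced mutual-information-based sufficient representation learning (MSRL) and proved a non-asymptotic bound for its excess risk. Both papers assume that the output of every network in the search class has a regular density.

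Faster rates are known for other losses. Chen et al. (2024) and Yuan, Wang and Yu (2025) obtain regression-type rates for covariance-based criteria that constrain only second moments of $R(X)$. Tang and Li (2024) and Xu, Yu and Huang (2025) give rates without prescribing the law of $R(X)$. Liu, Jiao and Huang (2026) treat the information loss of a fixed representation as a bias term. To our knowledge, no sharper upper bound and no lower bound is available for the MSRL risk.

The paper makes three contributions.

- We prove an upper bound with no assumption on the output densities of networks. Its exponent is never smaller than that of ZLH. It is strictly larger whenever $d_0\le6$ or $\beta\le2$, among other cases, and at least twice as large when $\beta d_0\le d_X$.
- We prove lower bounds over all measurable representations. They show that the new exponent is exact when $d_Y+d_0\le d_X$ or $\beta\le 1$.
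- We derive a one-sided inequality for degenerate U-statistics that has no term involving the supremum of the kernel.

Section 2 describes the model, Section 3 states the results, and Section 4 explains the proofs. Section 5 discusses limitations. Complete proofs are in the supplementary material.

## 2. Mutual information and sufficient representations

### 2.1 Population objective function

Let $X\in[0,1]^{d_X}$ and $Y\in[0,1]^{d_Y}$, and let representations have a given dimension $d_0<d_X$. We write $d=d_X$ and $k=d_0$. Let $\gamma_U$ be the uniform law on $[0,1]^k$ and $P_R$ the law of $R(X)$. The MSRL objective is
$$\mathbb L(R;\lambda)=-I(Y;R(X))+\lambda\,\mathrm{KL}(P_R\|\gamma_U).$$
If $R_0$ is sufficient and $R_0(X)\sim\gamma_U$, the excess risk is
$$\mathcal E_\lambda(R)=\mathbb L(R;\lambda)-\mathbb L(R_0;\lambda)=I(Y;X\mid R(X))+\lambda\,\mathrm{KL}(P_R\|\gamma_U).$$
We also consider the sum of the two $L_1$ errors studied by ZLH,
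$$\mathcal T(R)=E_X\|p_{Y|X}-p_{Y|R}\|_{1}+\|P_R-\gamma_U\|_1 ,$$
where the last norm is the total variation norm. Pinsker's inequality gives
$$\tfrac14(\lambda\wedge1)\,\mathcal T(R)^2\le\mathcal E_\lambda(R)\le(\lambda\vee1)\,\mathcal E_1(R).\tag{2.1}$$

### 2.2 The model and the earlier bound

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta>0$. The Hölder ball $\mathcal H^\beta(B)$ consists of functions whose derivatives of order at most $\lfloor\beta\rfloor$ are bounded by $B$, and whose derivatives of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $B$. Fix $B\ge2$.

Let $\mathcal R$ be the set of maps $[0,1]^d\to[0,1]^k$ with components in $\mathcal H^\beta(B)$. Let $\mathcal G$ be the set of $g\in\mathcal H^\beta(B)$ on $[0,1]^{d_Y+k}$ such that $g\ge1/B$ and $g_r=g(\cdot,r)$ is a density for every $r$.

**Assumption 1.** There are $g_0\in\mathcal G$ and $R_0\in\mathcal R$ such that $p_{Y|X}(y|x)=g_0(y,R_0(x))$ and $R_0(X)\sim\gamma_U$.

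This is the model of Assumptions 1 and 3 in ZLH. Let $\mathcal P_L$ be the set of laws in the model with $p_X\le L$. None of our constants depends on $L$; see Remark 2. Throughout, $c$ and $C$ are positive constants depending only on $\beta$, $B$ and the dimensions.

Theorem 3.2 of ZLH bounds the expected excess risk of their estimator by
$$C(\lambda\vee2)\,n^{-\min\left\{\frac{\beta(\beta\wedge1)}{2\beta+d},\ \frac{\beta}{2\beta+d\vee(d_Y+k)}\right\}}.\tag{2.2}$$
It also needs their Assumption 4: for every representer network $R$, the densities $p_R$ and $p_{Y|R}$ are Hölder and bounded away from zero. This fails for the full network class, which contains constant maps. If it is read as defining a subclass, that subclass depends on the unknown law and must still contain a good approximation of $R_0$. We make no such assumption.

## 3. Theoretical results

Put
$$s=\frac{d}{\beta(\beta\wedge1)},\qquad u=\begin{cases}s,&\beta\le1,\\ \{d\vee(d_Y+k)\}/\beta,&\beta>1.\end{cases}$$
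For $v>0$, define
$$D(v)=\begin{cases}v,&k\le v,\\ k,&v\le k\le2v,\\ \max\Big\{2v,\ \ v+\dfrac k2-1,\ \ \dfrac{(v+2)(k+6)}{v+6}-2\Big\},&2v\le k\le2v+6,\\ 2v+2,&k\ge2v+6.\end{cases}$$
Then $v\le D(v)\le2v+2$, and the second inequality is strict when $k<2v+6$. Let $\ell_n=1$ if $k\le2u$, and $\ell_n=\log^2n$ otherwise.

An estimator uses $n$ independent copies of $(X,Y)$ and, as in ZLH, may use simulated randomness during training. It returns a deterministic Borel map.

### 3.1 Error bound

**Theorem 3.1 (Non-asymptotic risk bound).** For every $n\ge2$ and $L<\infty$ there is an estimator $\hat R_n$, whose values are ReLU networks from $[0,1]^d$ to $[0,1]^k$, such that for all $\lambda\ge0$,
$$\sup_{P\in\mathcal P_L}E\,\mathcal E_\lambda(\hat R_n)\le C(\lambda\vee1)\,\ell_n\,n^{-2/(2+D(u))}.$$

### 3.2 Lower bound

**Theorem 3.2 (Minimax lower bound).** Suppose that $L\ge2^d$ if $k\le s$, and that $L\ge n$ otherwise. For all sufficiently large $n$,
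$$\inf_{\hat R}\sup_{P\in\mathcal P_L}E\,\mathcal T(\hat R)\ge c\,n^{-1/(2+D(s))},$$
where the infimum is over all estimators.

The two theorems and (2.1) give the following.

**Corollary 1 (Minimax rate).** Suppose that $d_Y+d_0\le d_X$ or $\beta\le1$, so that $u=s$. For $n$ and finite $L$ as in Theorem 3.2,
$$c(\lambda\wedge1)\,n^{-2/(2+D(s))}\le\inf_{\hat R}\sup_{P\in\mathcal P_L}E\,\mathcal E_\lambda(\hat R)\le C(\lambda\vee1)\,\ell_n\,n^{-2/(2+D(s))}.$$
The minimax value of $E\,\mathcal T(\hat R)$ is of order $n^{-1/(2+D(s))}$, up to a factor $\sqrt{\ell_n}$.

**Remark 1.** For $\beta\le1$ our rate is $n^{-2\beta^2/(2\beta^2+d)}$. It does not involve $d_Y$, and its exponent is at least twice that in (2.2). The effective smoothness $\beta^2$ is familiar from compositional regression (Schmidt-Hieber, 2020).

For $\beta>1$, the bound (2.2) corresponds to $D=2u+2$. Theorem 3.1 therefore doubles the exponent when $k\le u$ and increases it whenever $k<2u+6$. When $k\ge2u+6$, it recovers (2.2) up to $\log^2n$ without Assumption 4 of ZLH. If also $u=s$, that exponent cannot be improved.

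For $d_X=20$, $d_Y=1$ and $\beta=8$, the exponents of $1/n$ are as follows.

| $d_0$ | 1, 2 | 3 | 4 | 5, 6, 7 | 8 | 9 | 10 | $\ge11$ |
|---|---|---|---|---|---|---|---|---|
| Bound (2.2) | 2/9 | 2/9 | 2/9 | 2/9 | 2/9 | 2/9 | 2/9 | 2/9 |
| Minimax | 4/9 | 2/5 | 1/3 | 2/7 | 4/15 | 1/4 | 4/17 | 2/9 |

**Remark 2.** ZLH do not assume that $p_X$ is bounded. We use the bound only to remove randomness from the representation, and $L$ may grow with $n$ arbitrarily fast. If the representation may use auxiliary noise when it is evaluated, the bound of Theorem 3.1 holds under Assumption 1 alone.

**Remark 3.** When $\beta>1$ and $u=s$, the conditional density can be estimated with squared $L_2$ error $O(n^{-2/(2+s)})$; see (B.1). For $k>s$, Theorem 3.2 shows that a uniformized sufficient representation is polynomially harder to learn.

## 4. A high-level description of the proofs

### 4.1 Error decomposition

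Write $f_0(x)=p_{Y|X}(\cdot|x)$, and let $\|\cdot\|$ be the norm of $L_2([0,1]^{d_Y})$.

A *code* $(\kappa,w)$ consists of a Markov kernel $\kappa(x)=(\kappa_j(x))_{j\le M}$ from $[0,1]^d$ to a finite set of labels, and a positive probability vector $w$. The vector $w$ is a guess of the label distribution $E\kappa(X)$. Define
$$\mathrm{cost}(\kappa,w)=\inf_{q}E\sum_j\kappa_j(X)\|f_0(X)-q_j\|^2+\mathrm{KL}(E\kappa(X)\,\|\,w),$$
where the $q_j$ range over densities with values in $[1/B,B]$. We call the first term the *distortion*. It is at most $B^2$.

**Lemma 4.1 (Error decomposition).** From a code, $L$ and $n$ alone, one can draw a random ReLU network $R:[0,1]^d\to[0,1]^k$ such that, for every $P\in\mathcal P_L$,
$$E\,\mathcal E_1(R)\le B\,\mathrm{cost}(\kappa,w)+1/n.$$

Suppose $\beta>1$. A label that locates $R_0(X)$ to within $\epsilon$ has distortion of order $\epsilon^2$ and takes about $\epsilon^{-k}$ values. Estimating its distribution by counting costs $\epsilon^{-k}/n$. This leads to $D=u\vee k$.

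Alternatively, the label distribution can be predicted from the uniformity of $R_0(X)$. An error $a$ in $R_0$ changes the label probabilities by a relative amount $a/\epsilon$, so $R_0$ is then needed to accuracy $\epsilon^2$. Obtaining this accuracy from the responses leads to $D=2u+2$.

In the intermediate range it is cheaper to search an $\epsilon^2$-net for a candidate whose labels fit their predicted distribution. Since $R_0$ is not identifiable, we assign labels to conditional densities rather than to values of $R$. The fit is measured by a weighted collision statistic, as in uniformity testing (Goldreich and Ron, 2000).

### 4.2 A one-sided inequality for U-statistics of order 2

Let $P_n$ and $P_n'$ be the empirical measures of two independent samples of size $n$ from a law $P$ on $[0,1]^d$. For a bounded symmetric kernel $v$, put
$$W(v)=\iint v\,d(P_n-P)\,d(P_n'-P),\qquad \|v\|_2^2=\iint v^2\,dP\,dP.$$

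**Lemma 4.2.** Let $N\ge1$, and let $\Gamma>0$ satisfy $\sup_x\int|v(x,y)|\,dP(y)\le\Gamma$. Outside an event of probability at most $3e^{-N}$,
$$\inf_x\int v(x,y)\,dP_n'(y)\ge-\Gamma\quad\Longrightarrow\quad W(v)\ge-C\Big(\frac{\sqrt N\,\|v\|_2}{n}+\frac{\Gamma N}{n}\Big),$$
where $C$ is universal.

The premise is automatic for nonnegative kernels. The two-sided inequality of Giné, Latała and Zinn (2000) contains a term $\|v\|_\infty N^2/n^2$, which is too large for our purpose. We follow their strategy of conditioning on one sample and applying Talagrand's inequality, and add a one-sided truncation. Leung and Shao (2023) give a different lower-tail bound for nonnegative kernels.

### 4.3 The lower bounds

A nearly sufficient representation must retain certain functions of $X$. If the unknown density of $X$ varies in the direction of those functions, the law of the representation varies too, and it cannot always be close to uniform. We construct families in which the sample does not reveal this variation. The argument is of Assouad type (see Tsybakov, 2009). For large $k$, the variation is further hidden by random signs, as in Paninski (2008).

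## 5. Conclusion

We have found the minimax exponent of the MSRL risk for all $\beta$, $d_X$ and $d_0$ with $d_Y+d_0\le d_X$, and for every $d_Y$ when $\beta\le1$.

Our estimator is not the adversarially trained estimator of ZLH. It searches finite nets, and we do not bound the size or Lipschitz constant of the resulting network. A factor $\log^2n$ remains when $k>2s$. The bounds need not match when $\beta>1$ and $d_Y+d_0>d_X$. Finally, for $k>s$ the lower bound uses densities whose supremum grows with $n$. The model of ZLH permits this, but a fixed bound on $p_X$ may allow faster rates.

# Supplementary Material

## A. Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Cut $[0,1]^k$ along its first axis into slabs $S_j$ of volume $w_j$. Let $\iota_j$ be the coordinatewise increasing affine map of $[0,1]^k$ onto $S_j$. Given densities $q_j$ as in the definition of the cost, put $q_r=q_j$ for $r\in S_j$. The conditional density $p_{Y|R}$ minimizes the expected divergence, and $\mathrm{KL}\le\chi^2$. Hence every $R$ with values in $[0,1]^k$ satisfies
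$$I(Y;X\mid R(X))\le E\,\mathrm{KL}(f_0(X)\|q_{R(X)})\le B\,E\|f_0(X)-q_{R(X)}\|^2.\tag{A.1}$$
If noise is allowed at evaluation, draw $j$ from $\kappa(x)$ and output a uniform point of $S_j$. By (A.1), the risk is at most $B\,\mathrm{cost}(\kappa,w)$ for any law of $X$. This is the representation meant in Remark 2.

*Step 1: removing the noise.* We use random hashing, in the spirit of Impagliazzo, Levin and Luby (1989). Cut $[0,1]^d$ into $J^d$ equal cubes $Q$, and replace $\kappa$ by its Lebesgue average on each cube. These averages converge to $\kappa$ in $L_1(dx)$. Since $p_X\le L$ and $w$ is positive, the cost changes by $o(1)$ as $J\to\infty$, uniformly over $\mathcal P_L$. Let $\pi=E\kappa(X)$ for the averaged kernel.

Independently for each $Q$, draw a label $T_Q$ from the value of $\kappa$ on $Q$, and an independent $V_Q\sim\gamma_U$. Define
$$R^\flat(x)=\iota_{T_Q}\big((Jx_{1:k}+V_Q)\bmod1\big),\qquad x\in Q.$$
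Averaged over these draws, the right side of (A.1) equals $B\,E\sum_j\kappa_j(X)\|f_0(X)-q_j\|^2$.

The density of $R^\flat(X)$ at $\iota_j(v)$ is $F_j(v)/w_j$, where
$$F_j(v)=\sum_Q\mathbf 1\{T_Q=j\}\,\varphi_Q\big((v-V_Q)\bmod 1\big).$$
Here $\varphi_Q\le LJ^{-d}$ is the density of $JX_{1:k}\bmod1$ on the event $X\in Q$. The summands are independent, so $EF_j(v)=\pi_j$ and $\operatorname{Var}F_j(v)\le LJ^{-d}\pi_j$. From $\log t\le t-1$ we get $E[F_j\log(F_j/\pi_j)]\le LJ^{-d}$. Thus
$$E\,\mathrm{KL}(P_{R^\flat}\|\gamma_U)\le\mathrm{KL}(\pi\|w)+MLJ^{-d}.$$
Choose $J$ so that the errors in this step add at most $1/(2n)$ to the risk bound.

*Step 2: continuity.* The domain splits into finitely many boxes on which $R_l^\flat(x)=c_lx_l+c_l'$ with $c_l>0$. Let $\varrho(x)$ be the distance from $x$ to the boundary of its box. For $A\ge2$, let $R_l^A(x)$ be the point of $[x_l-A\varrho(x),\,x_l+A\varrho(x)]$ nearest to $R_l^\flat(x)$.

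This point lies between $x_l$ and $R_l^\flat(x)$, and equals $x_l$ on the boundaries of the boxes. So $R^A$ is a continuous piecewise affine map into $[0,1]^k$. By Lemma C.4, it is a ReLU network. It agrees with $R^\flat$ wherever $\varrho\ge1/A$.

The number of affine maps that make up $R^A$ is bounded independently of $A$. For each of them, the Jacobian in $x_{1:k}$ is diagonal apart from at most one column, and its $l$th diagonal entry lies in $\{c_l,1,1\pm A\}$. Its determinant is therefore bounded away from zero uniformly in $A$. By Fubini's theorem, the density of $R^A(X)$ is bounded uniformly in $A$ and $P\in\mathcal P_L$.

Also, $P\{R^A(X)\ne R^\flat(X)\}\to0$ uniformly over $\mathcal P_L$ as $A\to\infty$. Since $t\log t$ is uniformly continuous on bounded intervals, the divergence from $\gamma_U$ converges uniformly to its value for $R^\flat$. So does the right side of (A.1). Choose $A$, depending on $R^\flat$, $L$ and $n$, so that the added error is at most $1/(2n)$. ∎

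**Proof of Lemma 4.2.** Put $\alpha^2=N/n$ and $f(x)=\int v(x,y)\,d(P_n'-P)(y)$, so that $W(v)=(P_n-P)f$. Let
$$\Psi=\{\psi:|\psi|\le1,\ P\psi^2\le\alpha^2\},\qquad Z=\sup_{\psi\in\Psi}P(\psi f).$$
We have $P(\psi f)=(P_n'-P)\varphi_\psi$, where $\varphi_\psi(y)=\int\psi(x)v(x,y)\,dP(x)$. Symmetry and the Cauchy–Schwarz inequality give
$$|\varphi_\psi|\le\Gamma,\qquad P\varphi_\psi^2\le\Gamma^2\alpha^2,\qquad EZ\le\alpha\,(EPf^2)^{1/2}\le\sqrt N\|v\|_2/n.$$
Apply Lemma C.2(b) to a countable $L_2(P)$-dense subset of $\Psi$. With probability at least $1-e^{-N}$,
$$Z\le2\sqrt N\|v\|_2/n+C\Gamma\alpha^2.\tag{A.2}$$

Now condition on a second sample that satisfies the premise, so that $f\ge-2\Gamma$. Put $\vartheta=\max(2\Gamma,Z/\alpha^2)$ and $\psi=\min(f/\vartheta,1)$. Then $|\psi|\le1$, $\psi f\ge\vartheta\psi^2$ and $\psi f\ge(f-\vartheta)_+$.

If $\sigma=(P\psi^2)^{1/2}$ exceeded $\alpha$, then $\alpha\psi/\sigma\in\Psi$ would give $Z\ge\alpha\vartheta\sigma>\alpha^2\vartheta\ge Z$. Hence $\psi\in\Psi$, and $P(f-\vartheta)_+\le Z$. Since $f=\vartheta\psi+(f-\vartheta)_+$, Lemma C.2(a) gives, with conditional probability at least $1-2e^{-N}$,
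$$W(v)\ge\vartheta(P_n-P)\psi-Z\ge-C\vartheta\alpha^2-Z\ge-C(\Gamma\alpha^2+Z).$$
Combine this with (A.2). ∎

## B. Proof of main results

### B.1 Proof of Theorem 3.1

Write $D=D(u)$ and $\epsilon=n^{-1/(2+D)}$. By Lemma 4.1 and (2.1), it suffices to construct a code with expected cost at most $C\ell_n\epsilon^2$. A code with one label costs at most $B^2$, so we may take $n$ large. After splitting the data, we may assume that three independent samples of size $n$ are available.

**Case 1: $\beta\le1$.** Here $\|f_0(x)-f_0(x')\|\le C|x-x'|^{\beta^2}$. Label $x$ by its cell in a grid with mesh of order $\epsilon^{1/\beta^2}$. The distortion is at most $C\epsilon^2$, and there are at most $C\epsilon^{-s}$ labels. Lemma C.3(a) provides weights with expected divergence at most $C\epsilon^{-s}/n=C\epsilon^2$.

From now on $\beta>1$, so $\|g_r-g_{r'}\|\le C|r-r'|$ for all $g\in\mathcal G$.

**A pilot estimator.** Let $\mathcal G_a\subset\mathcal G$ and $\mathcal R_a\subset\mathcal R$ be sup-norm $a$-nets with log-cardinality at most $Ca^{-u}$ (Lemma C.1). Put $\delta=n^{-1/(2+u)}\le\epsilon$. For $\theta=(g,R)$, define
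$$f_\theta(x)=g_{R(x)},\qquad e(\theta)^2=E\|f_\theta(X)-f_0(X)\|^2,\qquad \mathsf l_\theta(x,y)=\|f_\theta(x)\|^2-2g(y,R(x)).$$
With $\theta_0=(g_0,R_0)$, the function $\mathsf l_\theta-\mathsf l_{\theta_0}$ is bounded by $C$, has mean $e(\theta)^2$, and has second moment at most $Ce(\theta)^2$.

Let $\bar{\mathsf l}_\theta$ be the average of $\mathsf l_\theta$ over the first sample. By Lemma C.2(a) and a union bound, there is an event $\Omega$ of probability at least $1-1/n$ on which
$$|\bar{\mathsf l}_\theta-\bar{\mathsf l}_{\theta_0}-e(\theta)^2|\le\tfrac12e(\theta)^2+C\delta^2\qquad\text{for all }\theta\in\mathcal G_\delta\times\mathcal R_\delta.$$
Let $\tilde\theta=(\tilde g,\tilde R)$ minimize $\bar{\mathsf l}_\theta$ over this net. Let $\hat\Theta$ be the set of net points with $\bar{\mathsf l}_\theta\le\bar{\mathsf l}_{\tilde\theta}+C_1\delta^2$. If $C_1$ is large enough, then on $\Omega$ the set $\hat\Theta$ contains every net point whose two components are within $2\delta$ of those of $\theta_0$, and
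$$e(\theta)\le C\delta\qquad\text{for all }\theta\in\hat\Theta.\tag{B.1}$$
Below, expectations over $X$ hold the first sample fixed. Fix $g^*\in\mathcal G_\delta$ within $\delta$ of $g_0$.

**Case 2: $k\le2u$.** Label $x$ by the cell of $\tilde R(x)$ in a grid with mesh of order $\epsilon$. Taking $q_j=\tilde g_r$ for a point $r$ of cell $j$ shows that the distortion is at most $C(\delta^2+\epsilon^2)$ on $\Omega$. Apply Lemma C.3(a) to the labels of the second sample. The expected cost is at most $C(\epsilon^2+\epsilon^{-k}/n)\le C\epsilon^2$, because $D\ge k$.

**Soft labels.** In the remaining cases we use the exponential mechanism of McSherry and Talwar (2007). Let $q_1,\dots,q_M$ list the densities $\tilde g_r$ for $r\in\{0,1/n,\dots,1\}^k$. Define
$$\mathsf m_j(f)=\frac{\exp(-\|f-q_j\|/\epsilon)}{\sum_l\exp(-\|f-q_l\|/\epsilon)},$$
$$\kappa^\theta=\mathsf m\circ f_\theta,\qquad\pi^\theta=E\kappa^\theta(X),\qquad w^g=\int_{[0,1]^k}\mathsf m(g_r)\,dr.$$
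The triangle inequality gives the first of the bounds
$$\Big|\log\frac{\mathsf m_j(f)}{\mathsf m_j(f')}\Big|\le\frac{2\|f-f'\|}{\epsilon},\qquad \mathrm{KL}(\mathsf m(f)\|\mathsf m(f'))\le\frac{8\|f-f'\|^2}{\epsilon^2}.\tag{B.2}$$
The second follows by bounding the symmetrized divergence with $(p-q)\log(p/q)\le(p\vee q)\log^2(p/q)$.

With $K=C\epsilon^{-k}\ge1$, we have for all $\theta=(g,R)$,
$$\pi^{(g,R_0)}=w^g,\qquad\kappa_j^\theta(x)\le Kw_j^g.\tag{B.3}$$
The equality holds because $R_0(X)$ is uniform. For the inequality, restrict the integral defining $w^g$ to $|r-R(x)|_\infty\le\epsilon$ and use (B.2). In particular, $(\kappa^\theta,w^g)$ always costs at most $C\log n$, so events of probability $O(1/n)$ are negligible.

Under $\mathsf m(f)$, the labels with $\|f-q_j\|>\min_l\|f-q_l\|+\epsilon\log(Mn)$ have total probability at most $1/n$. Also, $\min_l\|f_\theta(x)-q_l\|\le\|f_\theta(x)-f_{\tilde\theta}(x)\|+C/n$. Therefore, on $\Omega$,
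$$\text{the distortion of }\kappa^\theta\text{ is at most }C\{e(\theta)^2+\epsilon^2\log^2n\}.\tag{B.4}$$

**Case 3: $k\ge2u+6$.** Here $\delta=\epsilon^2$. Use the kernel $\kappa^{\tilde\theta}$. On $\Omega$, joint convexity of the divergence and (B.1)–(B.3) give
$$\mathrm{KL}(\pi^{\tilde\theta}\|w^{g^*})\le8\epsilon^{-2}E\|f_{\tilde\theta}(X)-g^*_{R_0(X)}\|^2\le C\delta^2/\epsilon^2=C\epsilon^2.$$
Off $\Omega$, we still have $\mathrm{KL}(\pi^{\tilde\theta}\|w^{\tilde g})\le\log K$. Draw labels for the second sample from $\kappa^{\tilde\theta}$, and apply Lemma C.3(b) to the family $\{w^g:g\in\mathcal G_\delta\}$. The additional divergence is at most $C\delta^{-u}/n=C\delta^2$. With (B.4), this proves the bound.

**Case 4: $2u<k<2u+6$.** Now $2u\le D<2u+2$, so $\epsilon^2<\delta=o(\epsilon)$.

*Step 1: the estimator.* Put $a_t=2^{-t}\delta$, and let $T\le C\log n$ be the first index with $a_T\le\epsilon^2$. For $\theta=(g,R)\in\mathcal G_\delta\times\mathcal R_{a_T}$, let $\theta^{[t]}=(g,R^{[t]})$, where $R^{[t]}$ is a nearest point to $R$ in $\mathcal R_{a_t}$. Thus $\theta^{[T]}=\theta$. Let $\Theta'=\{\theta:\theta^{[0]}\in\hat\Theta\}$.

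Write $P$ for the law of $X$, and $P_n,P_n'$ for its empirical versions from the second and third samples. Let $\hat\theta=(\hat g,\hat R)$ minimize
$$S(\theta)=\sum_j\frac{(P_n\kappa_j^\theta)(P_n'\kappa_j^\theta)}{w_j^g}$$
over $\Theta'$, with $\hat\theta=\tilde\theta$ if $\Theta'$ is empty. The code is $(\kappa^{\hat\theta},w^{\hat g})$.

Condition on a first sample in $\Omega$. Every $\theta\in\Theta'$ has $e(\theta)\le C\delta$, so (B.4) controls the distortion. The set $\Theta'$ contains a point $\theta^*=(g^*,R^*)$ with $\|R^*-R_0\|_\infty\le\epsilon^2$. By (B.2) and (B.3),
$$|\pi_j^{\theta^*}/w_j^{g^*}-1|\le C\epsilon\qquad\text{for all }j.\tag{B.5}$$

For a large constant $C_2$, put
$$\eta_t=C_2a_t/\epsilon,\qquad N_t=C_2a_t^{-u},\qquad b_t=\sqrt{KN_t}/n.$$
The three terms in the definition of $D$ ensure that, for $0\le t\le T$,
$$N_t/n\le C\epsilon^2,\qquad\eta_tb_t\le C\epsilon^2,\qquad b_t\le C\epsilon.\tag{B.6}$$
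Indeed, the first bound follows from $D\ge2u$. For the second, $\eta_tb_t$ is a constant multiple of $a_t^{1-u/2}\epsilon^{-1-k/2}/n$, so it suffices to check the endpoints. At $t=T$ the bound follows from $D\ge u+k/2-1$. At $t=0$ it reduces to $\delta^{3+u/2}\le\epsilon^{3+k/2}$, which is $2+D\ge(u+2)(k+6)/(u+6)$. The third bound follows from the second, since $\eta_t\ge c\epsilon$.

*Step 2: truncation.* Let $\Lambda=2\log K+6\asymp\log n$. For $\theta\in\Theta'$, define
$$\bar w_j=\max\{w_j^g,\ \pi_j^{\theta^{[0]}}/\Lambda\},\qquad H_t(x,y)=\sum_j\frac{\kappa_j^{\theta^{[t]}}(x)\,\kappa_j^{\theta^{[t]}}(y)}{\bar w_j}.$$
By (B.2) and $\delta=o(\epsilon)$, all ratios $\kappa_j^{\theta^{[t]}}/\kappa_j^{\theta^{[0]}}$ lie in $[1/2,2]$. Together with (B.3), this gives
$$0\le H_t\le K,\qquad\int H_t(x,y)\,dP(y)\le2\Lambda,\qquad\|H_t\|_2^2\le2K\Lambda.\tag{B.7}$$
Again by (B.2),
$$|H_t-H_{t-1}|\le\eta_tH_{t-1},\qquad|H_0-H_T|\le\eta_0H_T.\tag{B.8}$$
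We have $S(\theta)\ge(P_n\otimes P_n')H_T$. For $\theta^*$, (B.5) shows that $\bar w=w^{g^*}$, so equality holds. Write $H_*$ for the kernel $H_T$ of $\theta^*$.

Put $\rho_j=\pi_j^\theta/\bar w_j\le2\Lambda$ and $\chi(\theta)=\sum_j\bar w_j(\rho_j-1)^2$. Then $\chi(\theta^*)\le C\epsilon^2$.

If $\bar w_j>w_j^g$, then $\rho_j\ge\Lambda/2=\log K+3$. This has two consequences. First, $0\le\sum_j\bar w_j-1\le\chi(\theta)/4$. Second, by (B.3), $\log(\pi_j^\theta/w_j^g)\le\rho_j-1$ for every $j$. With $P^2=P\otimes P$, we have
$$P^2H_T-1=\sum_j\pi_j^\theta(\rho_j-1)=\chi(\theta)-\Big(\sum_j\bar w_j-1\Big).$$
It follows that
$$\tfrac34\chi(\theta)\le P^2H_T-1\le\chi(\theta),\qquad\mathrm{KL}(\pi^\theta\|w^g)\le\chi(\theta).\tag{B.9}$$

*Step 3: the linear terms.* Let $\varphi_\theta=\sum_j\kappa_j^\theta(\rho_j-1)$. Then
$$(P_n\otimes P_n')H_T=P^2H_T+(P_n-P)\varphi_\theta+(P_n'-P)\varphi_\theta+W(H_T).$$
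We have $|\varphi_\theta|\le2\Lambda$ and, by Jensen's inequality, $P\varphi_\theta^2\le\sum_j\pi_j^\theta(\rho_j-1)^2\le2\Lambda\chi(\theta)$. By Lemma C.2(a), a union bound and (B.6), with probability $1-O(1/n)$,
$$|(P_n-P)\varphi_\theta|+|(P_n'-P)\varphi_\theta|\le\tfrac18\chi(\theta)+C\Lambda\epsilon^2\qquad\text{for all }\theta\in\Theta'.\tag{B.10}$$

*Step 4: the coarsest level.* Put $\alpha_j=P(\kappa_j^\theta\kappa_j^{\theta^*})^{1/2}$. The squared Hellinger distance is at most the Kullback–Leibler divergence, so (B.2) and $e(\theta)+e(\theta^*)\le C\delta$ give $\sum_j\alpha_j\ge1-C\eta_0^2$. Repeated use of the Cauchy–Schwarz inequality yields
$$P^2\sqrt{H_TH_*}\ge\sum_j\frac{\alpha_j^2}{(\bar w_jw_j^{g^*})^{1/2}}\ge\frac{(\sum_j\alpha_j)^2}{(\sum_j\bar w_j)^{1/2}}\ge1-C\eta_0^2-\chi(\theta).$$
With (B.9) and $\epsilon\le C\eta_0$, this gives $P^2(\sqrt{H_T}-\sqrt{H_*})^2\le C\{\chi(\theta)+\eta_0^2\}$. By (B.7) and (B.8),
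$$\|H_0-H_*\|_2^2\le CK\{\chi(\theta)+\Lambda\eta_0^2\}.$$

Each function $\kappa_j^{\theta^*}/w_j^{g^*}$ takes values in $[0,K]$ and has mean at most 2. By Lemma C.2(a) and a union bound over the labels, with probability $1-O(1/n)$,
$$\sup_x\int H_*(x,y)\,dP_n'(y)\le\max_j\frac{P_n'\kappa_j^{\theta^*}}{w_j^{g^*}}\le\Gamma,\qquad \Gamma=C\Lambda(1+K/n)\ge4\Lambda.$$
Since $H_0\ge0$, the premise of Lemma 4.2 then holds for every kernel $H_0-H_*$. There are at most $\exp(C\delta^{-u})$ such kernels. Applying the lemma with $N=N_0$ and using (B.6), we get, with probability $1-O(1/n)$ and for all $\theta\in\Theta'$,
$$W(H_0-H_*)\ge-Cb_0\{\chi(\theta)+\Lambda\eta_0^2\}^{1/2}-C\Lambda\Big(\frac{N_0}n+b_0^2\Big)\ge-\tfrac18\chi(\theta)-C\Lambda\epsilon^2.\tag{B.11}$$

*Step 5: chaining.* For $t\ge1$, put $v_t=H_t-(1-\eta_t)H_{t-1}$. By (B.8), $0\le v_t\le2\eta_tH_{t-1}$. This kernel is determined by $(g,R^{[0]},R^{[t-1]},R^{[t]})$, so there are at most $\exp(Ca_t^{-u})$ possibilities for it.

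Apply Lemma 4.2 with $N=N_t$ and $\Gamma=4\eta_t\Lambda$. With probability $1-O(1/n)$, for all $t$ and $\theta$,
$$W(v_t)\ge-C\eta_t(\sqrt\Lambda\,b_t+\Lambda N_t/n)\ge-C\Lambda\epsilon^2.$$
Iterate the identity $H_t=v_t+(1-\eta_t)H_{t-1}$, and note that $1-\eta_0\le\prod_{t=1}^T(1-\eta_t)\le1$. With (B.11), this gives
$$W(H_T)-W(H_*)\ge-\tfrac18\chi(\theta)-C\epsilon^2\log^2n-\eta_0|W(H_*)|.\tag{B.12}$$

Finally, $S(\hat\theta)\le S(\theta^*)$. Combining this with (B.9), (B.10) and (B.12) shows that, with probability $1-O(1/n)$,
$$\mathrm{KL}(\pi^{\hat\theta}\|w^{\hat g})\le\chi(\hat\theta)\le C\epsilon^2\log^2n+2\eta_0|W(H_*)|.$$
A variance calculation gives $\eta_0E|W(H_*)|\le\eta_0\|H_*\|_2/n\le C\sqrt\Lambda\,\epsilon^2$, by (B.6) and (B.7). The expected cost is thus at most $C\epsilon^2\log^2n$. ∎

### B.2 Proof of Theorem 3.2

**The maps.** Write $x=(r,z)\in[0,1]^k\times[0,1]^{d-k}$, and let $e_1$ be the first coordinate vector of $\mathbb R^k$. Let $h\le1/8$ be a power of $1/2$. Cut both factors into cubes of side $h$. The *core* of a cube is the concentric cube of side $h/2$.

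Let $\mathcal A$ be a family of at least $ch^{-k}$ cores of $r$-cubes contained in $\{1/4\le r_1\le3/4\}$. Arrange the cores of the $z$-cubes in $\{z_1\le1/2\}$ into $m=h^{-(d-k)}/4$ pairs $(Z_{l,+},Z_{l,-})$, and call these sets *islands*. Call $Z_0=\{z_1>1/2\}$ the *background*. Let $\nu_{l,\pm}$ and $\nu_0$ be the corresponding uniform densities.

Put $\mathcal J=\mathcal A\times\{1,\dots,m\}$ and $N=|\mathcal J|\asymp h^{-d}$. For $j=(A,l)$, let $\psi_{j,\pm}$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. We take it equal to one on $A\times Z_{l,\pm}$ and supported inside the surrounding cube of side $h$. For $\xi\in\{\pm1\}^{\mathcal J}$, define
$$R_\xi(x)=r+ae_1\sum_j\xi_j\{\psi_{j,+}(x)-\psi_{j,-}(x)\}.$$
The supports are disjoint, so $R_\xi\in\mathcal R$ whenever $0<a\le c_0h^\beta$, for a small constant $c_0$. We have $R_\xi=r\pm a\xi_je_1$ on $A\times Z_{l,\pm}$, and $R_\xi=r$ on the background.

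**The response.** Let $\zeta(r)=r$ if $\beta\ge1$. If $\beta<1$, replace the first coordinate by $\zeta_1(r)=a^\beta\sin\{\pi r_1/(2a)\}$. The Hölder norm of $\zeta$ is bounded uniformly in $a$, so for small $c$,
$$g(y,r)=1+c\sum_{l=1}^k\zeta_l(r)\cos(2\pi ly_1)$$
belongs to $\mathcal G$. Every law $P$ below has $p_{Y|X}(y|x)=g(y,R_\xi(x))$.

For a Borel map $R$, let $\hat\zeta_P(x)$ be a version of $E_P[\zeta(R_\xi(X))\mid R(X)=R(x)]$. Integrating $p_{Y|X}-p_{Y|R}$ against the cosines gives
$$E_P|\zeta(R_\xi(X))-\hat\zeta_P(X)|\le C\,\mathcal T_P(R).\tag{B.13}$$
Let $p$ and $p'$ be the densities of $X$ under two such laws $P$ and $P'$. If $G(x)$ is a bounded function of $R(x)$, the triangle inequality through $\gamma_U$ gives
$$\Big|\int G\,(p-p')\Big|\le\|G\|_\infty\{\mathcal T_P(R)+\mathcal T_{P'}(R)\}.\tag{B.14}$$

**The prior.** Take $\xi$ uniform. Let $Q_\xi$ be the law of the sample given $\xi$, and let $\xi^j$ be $\xi$ with its $j$th sign reversed. Write $\mathrm{Ham}$ for the fraction of coordinates in which two sign vectors differ. Given the data, including any randomness used by the estimator, draw $\xi'$ from the posterior, independently of $\xi$. Then
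$$\max_{\xi,j}\mathrm{TV}(Q_\xi,Q_{\xi^j})\le\tfrac12\quad\Longrightarrow\quad E\,\mathrm{Ham}(\xi,\xi')\ge\tfrac14.\tag{B.15}$$
Indeed, if $\varpi$ is the posterior probability that $\xi_j=1$, then $\Pr(\xi_j\ne\xi_j')=2E\varpi(1-\varpi)\ge E\min(\varpi,1-\varpi)$. The last quantity is the Bayes error for testing $\xi_j$, which is at least $1/4$.

**Case 1: $k\le s$.** Put $a=c_0h^\beta$ and $\eta=a^{\beta\wedge1}$. Take the largest admissible $h$ with $n\eta^2h^d\le c_1$, where $c_1$ is a small constant. Then $\eta\asymp n^{-1/(2+s)}$.

The difference $\zeta_1(r+ae_1)-\zeta_1(r-ae_1)$ equals $2\eta$ if $\beta\ge1$, and $2\eta\cos\{\pi r_1/(2a)\}$ if $\beta<1$. Let $\mathcal A$ consist of the admissible cores on which it is at least $\eta$. These make up a fraction bounded away from zero, since $h=o(a)$ and $a\to0$ when $\beta<1$. Define
$$p_\xi(r,z)=\frac1{8m}\sum_{j=(A,l)}\sum_\pm(1\pm\eta\xi_j)\mathbf 1_A(r)\nu_{l,\pm}(z)+\{1-f(r)\}\nu_0(z),$$
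$$f(r)=\frac18\sum_{A\in\mathcal A}\sum_\pm(1\pm\eta)\mathbf 1_A(r\mp ae_1)\le\frac14.$$
The map $R_\xi$ sends the island part of $p_\xi$ to the density $f$, and the background part to $1-f$. So $R_\xi(X)\sim\gamma_U$. Also $p_\xi\le2^d$.

Reversing $\xi_j$ changes the joint density by a factor $1+O(\eta)$ on a set of probability $O(h^d)$, and nowhere else. Thus $\mathrm{KL}(Q_\xi\|Q_{\xi^j})\le Cn\eta^2h^d$, and (B.15) applies when $c_1$ is small.

Let $P$ and $P'$ correspond to $\xi$ and $\xi'$, and put $F=\{\zeta_1(R_\xi)-\zeta_1(R_{\xi'})\}/\eta$. On the common support, $|F|\le2$. Wherever $p\ne p'$, we have $|F|\ge1$, and $F$ has the sign of $p-p'$. Hence
$$\int F\,(p-p')\ge c\,\eta\,\mathrm{Ham}(\xi,\xi').$$
Let $G$ be the first coordinate of $(\hat\zeta_P-\hat\zeta_{P'})/\eta$, truncated to $[-2,2]$. Since $|p-p'|\le C\eta\min(p,p')$, (B.13) bounds $\int|F-G|\,|p-p'|$ by $C\{\mathcal T_P(R)+\mathcal T_{P'}(R)\}$. Adding (B.14) gives, for every $R$,
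$$c\,\eta\,\mathrm{Ham}(\xi,\xi')\le\mathcal T_P(R)+\mathcal T_{P'}(R).$$
Take $R=\hat R$ and take expectations. Both terms on the right have expectation equal to the Bayes risk, which is therefore at least $c\eta$.

**Case 2: $k>s$.** Then $\beta>1$ and $\zeta(r)=r$.

*Step 1: parameters.* Write $D=D(s)$. Let $\epsilon$ be the largest power of $1/2$ with $n\epsilon^{2+D}\le c_1$.

If $D\le2s$, then $D=k\wedge2s$, and we put $t=2$. If $D>2s$, then $k>2s$, and we choose $t\in(1,2]$ with
$$2+D\le\min\{t(2+s),\ 3+k/2+t(s/2-1)\}.\tag{B.16}$$
Such a $t$ exists. If $k\le2s+6$ and $2+D=(s+2)(k+6)/(s+6)$, then $t=(k+6)/(s+6)$ gives equality in both terms. Otherwise $t=2$ works.

Put $a=2\epsilon^t$ and $b=\epsilon^{2-t}/2$. Then $ab=\epsilon^2$, $a=o(\epsilon)$ and $\epsilon/2\le b\le1/2$. Let $h$ be the smallest power of $1/2$ with $c_0h^\beta\ge a$ and $h^d\ge(2\epsilon)^k$. Let $\mathcal A$ contain all admissible cores. Then $N\asymp\epsilon^{-(st\wedge k)}$.

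*Step 2: densities.* Cut each $A\in\mathcal A$ into cells of side $\epsilon$. Their number $\{h/(2\epsilon)\}^k$ is a power of two and is at least $m$, so it is a multiple of $m$. Distribute the cells of $A$ evenly among the indices $(A,l)$. Let $j(i)=(A,l(i))$ be the index of cell $i$.

Fix a nonzero smooth $\phi$ with $0\le\phi\le1/2$, supported in $[-1/4,1/4]^k$. Let $\phi_i(r)=\phi((r-r_i)/\epsilon)$, where $r_i$ is the center of cell $i$. Given signs $\tau=(\tau_i)$, put $\omega_i=\tau_i\xi_{j(i)}$ and
$$p_{\xi,\tau}(r,z)=\sum_i\sum_\pm\frac{1\pm b\tau_i}2\,\phi_i(r)\,\nu_{l(i),\pm}(z)+\Big\{1-\sum_i\sum_\pm\frac{1\pm b\omega_i}2\,\phi_i(r\mp ae_1)\Big\}\nu_0(z).$$
For large $n$, the shifted bumps stay inside their cells, and the expression in braces is at least $1/2$. The map $R_\xi$ sends the island part to exactly the sum subtracted inside the braces. Hence $R_\xi(X)\sim\gamma_U$. Moreover, $p_{\xi,\tau}\le CN\le C\epsilon^{-D}\le n$ for large $n$.

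Reversing $\omega_i$ changes the background density over cell $i$ by a factor $1+O(ab/\epsilon)=1+O(\epsilon)$. If $D\le2s$, fix $\tau_i=1$ for all $i$. If $D>2s$, take $\tau$ uniform and independent of $\xi$.

*Step 3: verification of (B.15).* Given the predictors, the law of the responses depends only on $\xi$. Reversing $\xi_j$ changes it by an expected divergence of at most $Cna^2/N\le Cc_1$. It remains to compare the laws of the predictor samples.

If $D\le2s$, their divergence is at most $Cn\epsilon^2/N\le Cc_1$.

Suppose $D>2s$. For each observation, condition on the cell that contains $r$, if any, and on whether $z$ lies in the background. The law of this information does not depend on $(\xi,\tau)$. Given it and $\xi$, the observations over different cells are independent. Let $n_i$ and $n_i'$ count the island and background points over cell $i$. With $\mu=n\epsilon^k$, we have $En_i'\le\mu$ and $En_in_i'\le\mu^2$.

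Write the joint law of the island points over cell $i$, given $\tau_i=\pm1$, as $(1\pm U_i)\,d\sigma_i$, where $\sigma_i$ is the average of the two laws. Likewise, write the law of the background points, given $\omega_i=\pm1$, as $(1\pm V_i)\,d\sigma_i'$. For $|x|\le1$,
$$x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2.$$
Squared Hellinger distance is subadditive over products, so
$$\int U_i^2\,d\sigma_i\le Cn_ib^2,\qquad\int V_i^2\,d\sigma_i'\le Cn_i'\epsilon^2.\tag{B.17}$$

After averaging over $\tau_i$, the points over cell $i$ have law $(1+\xi_{j(i)}U_iV_i)\,d\sigma_i\,d\sigma_i'$. Reversing $\xi_{j(i)}$ moves this law by a squared Hellinger distance of at most $Cn_in_i'b^2\epsilon^2$. At most $\epsilon^{-k}/N$ cells have index $j$. Hence the squared Hellinger distance between the two laws of the predictor sample is at most
$$C\,\frac{n\epsilon^2}N\,\mu b^2\le Cn^2\epsilon^{6+k+t(s-2)}\le Cc_1^2,\tag{B.18}$$
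by (B.16). In both cases, (B.15) applies once $c_1$ is small enough.

When $D>2s$, we also have $n\epsilon^2/N\asymp\epsilon^{st-D}\to\infty$. So (B.18) implies $\mu b^2\to0$.

*Step 4: coupling the nuisance signs.* We construct $\tau'$ so that $(\xi',\tau',\text{data})$ has the same law as $(\xi,\tau,\text{data})$, and
$$b\,E\,\mathrm{Ham}(\tau,\tau')=o(\epsilon).\tag{B.19}$$
If $D\le2s$, take $\tau'=\tau$. Otherwise, given $\xi$ and the data, the $\tau_i$ are independent with means
$$\bar\tau_i(\xi)=U_i+\frac{\xi_{j(i)}V_i(1-U_i^2)}{1+\xi_{j(i)}U_iV_i}.$$
The denominator is the density of the points over cell $i$, so (B.17) gives
$$E|\bar\tau_i(\xi)-U_i|\le E\int|V_i|\,d\sigma_i'\le C\epsilon\sqrt\mu.$$
The same bound holds for $\xi'$. Independently for each $i$, draw $\tau_i'$ with mean $\bar\tau_i(\xi')$, maximally coupled with $\tau_i$. Then $\Pr(\tau_i\ne\tau_i')\le C\epsilon\sqrt\mu$, and (B.19) follows from $\mu b^2\to0$.

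*Step 5: separation.* Let $P$ and $P'$ correspond to $(\xi,\tau)$ and $(\xi',\tau')$. The difference between their marginal densities of $r$ is
$$\Delta(r)=\frac b2\sum_i(\omega_i'-\omega_i)\{\phi_i(r-ae_1)-\phi_i(r+ae_1)\}.$$
Since $ab=\epsilon^2$, the function $F=\Delta/\epsilon$ is bounded by $C$ and has Lipschitz constant at most $C/\epsilon$. Since $a/\epsilon\to0$ and $\int(\partial_1\phi)^2>0$,
$$\int F(r)\,(p-p')\,dx=\epsilon^{-1}\int\Delta^2\,dr\ge c\,\epsilon\,\mathrm{Ham}(\omega,\omega')\ge c\,\epsilon\,\{\mathrm{Ham}(\xi,\xi')-\mathrm{Ham}(\tau,\tau')\}.$$

Put $G(x)=F(\hat\zeta_P(x))$. On the background, $R_\xi=r$ and $|p-p'|\le C\epsilon p$. By (B.13), the background contributes at most $C\,\mathcal T_P(R)$ to $\int|F(r)-G(x)|\,|p-p'|\,dx$. The islands contribute at most $Cb\,\mathrm{Ham}(\tau,\tau')$. Using (B.14) and $\epsilon\le2b$, we obtain, for every $R$,
$$c\,\epsilon\,\mathrm{Ham}(\xi,\xi')\le\mathcal T_P(R)+\mathcal T_{P'}(R)+b\,\mathrm{Ham}(\tau,\tau').$$
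Take $R=\hat R$ and take expectations. By (B.15) and (B.19), the Bayes risk is at least $c\epsilon$ for large $n$. Since $\epsilon\asymp n^{-1/(2+D)}$, the theorem follows. ∎

## C. Supporting lemmas

The following results are known.

**Lemma C.1 (Kolmogorov and Tikhomirov, 1961).** For $0<a\le1$, every subset of $\mathcal H^\beta(B)$ on $[0,1]^q$ contains a sup-norm $a$-net with log-cardinality at most $Ca^{-q/\beta}$. The same holds for maps with a fixed number of such components.

**Lemma C.2.** Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and let $N>0$. The constants below are universal.

(a) (Bernstein's inequality.) If $|\varphi|\le b$ and $P\varphi^2\le bv$, then $|(P_n-P)\varphi|\le v/16+CbN/n$ with probability at least $1-2e^{-N}$.

(b) (Talagrand's inequality; Bousquet, 2002.) Let $Z=\sup_\varphi|(P_n-P)\varphi|$ over a countable class with $|\varphi|\le b$ and $P\varphi^2\le\sigma^2$. Then $Z\le2EZ+C(\sigma\sqrt{N/n}+bN/n)$ with probability at least $1-e^{-N}$.

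**Lemma C.3.** Consider $n$ independent draws from a distribution $\pi$ on $M$ labels, with counts $n_j$.

(a) Laplace's estimator $\hat w_j=(n_j+1)/(n+M)$ satisfies $E\,\mathrm{KL}(\pi\|\hat w)\le M/n$.

(b) (Progressive mixture rule; Yang, 2000; Catoni, 2004.) For every finite family $\mathcal W$ of positive probability vectors, there is an estimator $\hat w$ with values in its convex hull such that
$$E\,\mathrm{KL}(\pi\|\hat w)\le\min_{w\in\mathcal W}\mathrm{KL}(\pi\|w)+\frac{\log|\mathcal W|}{n+1}.$$

Part (a) follows from $\mathrm{KL}(\pi\|\hat w)\le\sum_j\pi_j^2/\hat w_j-1$ and $E(n_j+1)^{-1}\le\{(n+1)\pi_j\}^{-1}$.

**Lemma C.4 (Arora et al., 2018).** Every continuous piecewise affine map on $\mathbb R^d$ with finitely many pieces is computed by a ReLU network. By clipping the input coordinates, the same holds on $[0,1]^d$.

## References

Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

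Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Chen, Y., Jiao, Y., Qiu, R. and Yu, Z. (2024). Deep nonlinear sufficient dimension reduction. *Ann. Statist.* 52.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*. arXiv:math/0003228.

Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. ECCC TR00-020.

Huang, J., Jiao, Y., Liao, X., Liu, J. and Yu, Z. (2024). Deep dimension reduction for supervised representation learning. *IEEE Trans. Inform. Theory* 70. arXiv:2006.05865.

Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. (2)* 17.

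Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Ann. Statist.* 41.

Leung, D. and Shao, Q.-M. (2023). Nonuniform Berry–Esseen bounds for Studentized U-statistics. arXiv:2303.08619.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

Liu, C., Jiao, Y. and Huang, J. (2026). Semi-supervised conditional generative learning through stochastic interpolation and sufficient representations. arXiv:2607.16725.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

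Tang, Y. and Li, B. (2024). Belted and ensembled neural network for linear and nonlinear sufficient dimension reduction. arXiv:2412.08961.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, S., Yu, Z. and Huang, J. (2025). On conditional stochastic interpolation for generative nonlinear sufficient dimension reduction. arXiv:2512.18971.

Yang, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* 28.

Yuan, H., Wang, C. D. and Yu, Z. (2025). Fréchet cumulative covariance net for deep nonlinear sufficient dimension reduction with random objects. arXiv:2502.15374.

Zheng, S., Lin, Y. and Huang, J. (2022). Deep sufficient representation learning via mutual information. arXiv:2207.10772.
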